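# The price of symmetry in block-iterative projection methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-iterative projection method for a linear system can be made symmetric by following each forward cycle through the blocks with a backward one. We determine how much slower this can be than spending the same work on two forward cycles. Suppose that there are $p\ge3$ blocks and $n\ge6$ unknowns, and that the normalized relaxation parameters are at most $\omega<2$. Put $\tau=\frac{\omega}{2-\omega}\cot\frac{\pi}{p}$ and $\alpha=\frac{2}{\pi}\arctan\tau$. We prove that the largest ratio of the spectral gaps of the two methods is $(1+\tau^2)n^{\alpha}$, up to absolute constant factors. For reducing the distance to the limit by the factor $e^{-L}$, $L\ge2$, from every starting point, the largest ratio of iteration counts is likewise $(1+\tau^2)\min\{n,L\}^{\alpha}$, among the systems on which the forward method needs at least $L$ iterations. For unrelaxed projections $\alpha=1-2/p$. In that case the forward method can terminate after $k$ cycles while the gap of the symmetric method is $O(k^{-(1-2/p)})$, and this exponent is optimal.

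**Keywords:** block-iterative algorithms; symmetric Kaczmarz method; relaxation; numerical range; rate of convergence

## 1. Introduction

Symmetric versions of block-iterative projection methods are attractive for noisy data because their limits are weighted least-squares solutions [3, 7]. Nikazad, Davidi and Herman [12] proved that this property survives summable perturbations of the iterates for a wide range of relaxation parameters. In their last experiment they compared the symmetric operator $\mathbf S$ with $\mathbf U^2$, two applications of the ordinary operator, which has the same cost. With a small relaxation parameter they found no significant difference in tumor detectability. The present paper makes the same comparison for the speed of convergence, over the whole range of relaxation parameters.

Let

$$Ax=b,\qquad 0\ne A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

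be a possibly inconsistent system whose equations are divided into blocks $A_tx=b^t$, $1\le t\le p$. Given symmetric positive definite matrices $M_t$ and relaxation parameters $\lambda_t>0$, the operators of [12] are

$$U_tx=x+\lambda_tA_t^TM_t(b^t-A_tx),\qquad \mathbf U=U_p\cdots U_1,\qquad \mathbf S=U_1\cdots U_pU_p\cdots U_1. \tag{2}$$

With $\rho$ denoting the spectral radius, the iterates of both $\mathbf U$ and $\mathbf S$ converge if

$$\lambda_t\,\rho(A_t^TM_tA_t)\le\omega<2,\qquad 1\le t\le p. \tag{3}$$

Our question is this: *by how much can $\mathbf S$ be slower than $\mathbf U^2$, and how does the answer depend on the relaxation?*

The direction of the comparison is known. Holst and Vandewalle [9] observed, for Schwarz methods, that symmetrizing never gives a better convergence factor than repeating. For two orthogonal projections, the formula of Kayalar and Weinert [10] shows that at most a factor of two is lost in the rate. Hansen and Hochstenbach [8] recently reported that the symmetric Kaczmarz method is often considerably slower than the ordinary one, and they discuss informally how nonnormal the iteration matrix can be. The explicit linear rates of Oswald and Zhou [14] and of Yu and Diakonikolas [18] bound the norm of one cycle, so they apply equally to $\mathbf S$ and $\mathbf U^2$ and do not separate them. Xiao, Xiao and Sun [17] show that symmetrized orders can be much slower than randomized ones. We know of no sharp bound for the loss relative to $\mathbf U^2$ when there are three or more blocks.

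We find the order of this loss simultaneously in $p$, $\omega$, the dimension and the tolerance. Three blocks already behave differently from two. With orthogonal projections the worst loss in the spectral gap has order $n^{1/3}$, and with $\omega=3/2$ it has order $n^{2/3}$. For each $p\ge3$, the exponent runs through $(0,1)$ as $\omega$ runs through $(0,2)$.

Several ingredients come from earlier work. The use of numerical ranges for products of projections is due to Delyon and Delyon [6] and was developed in [2, 16]. Estimating a matrix function through a Blaschke product that vanishes on the spectrum is a standard device; see [13]. For general contractions, the sharp resolvent estimate of Davies and Simon [5] loses a factor of order $n$. What yields the exponent $\alpha$ here is the opening angle *at infinity* of a region that contains the numerical range of the Cayley transform of a cycle. We prove a matching converse: every real matrix with positive definite symmetric part and numerical range in a sector of that opening generates the slow dynamics of some family of block-iterative methods.

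Section 2 states the results and proves the upper bounds on the loss. Section 3 constructs systems that attain them. Section 4 evaluates the exponent for some parameter choices, and Section 5 contains our conclusions.

## 2. Symmetric versus repeated block iterations

Throughout, $p\ge3$ and $0<\omega<2$. A *method* is a choice of $A$ (with any number of rows), of its $p$ blocks, and of $M_t$ and $\lambda_t$ satisfying (3). We put

$$\kappa=\frac{\omega}{2-\omega},\qquad \tau=\kappa\cot\frac\pi p,\qquad \theta=\arctan\tau,\qquad \alpha=\frac{2\theta}{\pi}\in(0,1). \tag{4}$$

The letter $C$ denotes absolute constants, not always the same one. Norms are Euclidean, and the complex inner product is linear in its first argument.

The matrices $H_t=\lambda_tA_t^TM_tA_t$ are symmetric with eigenvalues in $[0,\omega]$. They map into $\mathcal V=\operatorname{range}(A^T)$ and vanish on $\mathcal V^\perp$. Let $Q$ be the restriction of $(I-H_p)\cdots(I-H_1)$ to $\mathcal V$, complexified when necessary. Then $\|Q\|<1$; see (10) below.

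We measure the error of an iteration from its own limit. The initial error ranges over $\mathcal V$. It is multiplied by $Q^2$ in a step of $\mathbf U^2$ and by $Q^TQ$ in a step of $\mathbf S$. The asymptotic convergence factors are therefore

$$\rho_U=\rho(Q)^2,\qquad \rho_S=\|Q\|^2 .$$

The numbers of steps needed to reduce every initial error by the factor $e^{-L}$ are

$$N_U=\min\{k\ge1:\|Q^{2k}\|\le e^{-L}\},\qquad N_S=\min\{k\ge1:\|Q\|^{2k}\le e^{-L}\}.$$

None of these quantities depends on $b$.

**Theorem 1.** *Every method satisfies*

$$1\le\frac{1-\rho_U}{1-\rho_S}\le C(1+\tau^2)\,n^\alpha. \tag{5}$$

*For every $n\ge6$ there are methods, with $\rho_U$ arbitrarily close to $1$, for which this ratio is at least $(1+\tau^2)n^\alpha/2000$.*

Asymptotic factors of nonnormal matrices can be misleading about a finite computation. The next theorem shows that the loss persists at a finite tolerance, where it has a bound independent of the dimension.

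**Theorem 2.** *Let $L\ge2$. Every method satisfies*

$$N_U\le N_S\le C(1+\tau^2)\max\{N_U,L\}\,\min\{n,L,N_U\}^\alpha. \tag{6}$$

*For every $n\ge6$ there are methods, with $N_U$ arbitrarily large, for which*

$$N_S\ge\tfrac1{2000}(1+\tau^2)\min\{n,L\}^\alpha N_U. \tag{7}$$

Thus the worst ratio $N_S/N_U$ among methods with $N_U\ge L$ has order $(1+\tau^2)\min\{n,L\}^\alpha$. The opposite extreme is finite termination of $\mathbf U$, which we treat for $\omega=1$.

**Theorem 3.** *Let $\omega=1$, so that $\alpha=1-2/p$, and let $k\ge2$. Every method with $Q^k=0$ satisfies $1-\rho_S\ge k^{-\alpha}/(Cp^2)$. There is a method with $n=p(pk-1)$, whose steps are orthogonal projections, such that $Q^k=0$ and $1-\rho_S\le40k^{-\alpha}$.*

We also obtain a comparison for the perturbed iterations $x^{k+1}=\mathbf O(x^k+\beta_kv^k)$ of [12] when the perturbations are merely bounded. Consider the supremum of $\limsup_k\operatorname{dist}(x^k,\operatorname{Fix}(\mathbf O))$ over all such sequences with $\|\beta_kv^k\|\le1$. Call it $\Gamma_U$ for $\mathbf O=\mathbf U^2$ and $\Gamma_S$ for $\mathbf O=\mathbf S$.

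**Corollary 4.** *Every method satisfies*

$$1\le\frac{1+\Gamma_S}{1+\Gamma_U}\le15(1+\tau^2).$$

*For every $n\ge6$ there is a method for which this ratio is at least $(1+\tau^2)/12000$.*

We use two published results. The numerical range of a matrix $T$ is $W(T)=\{\langle Ty,y\rangle:\|y\|=1\}$, and $\Pi$ denotes the open right half-plane.

*The Crouzeix–Palencia theorem* [4]. If $f$ is analytic in a neighborhood of $W(T)$, then

$$\|f(T)\|\le(1+\sqrt2)\max_{W(T)}|f|. \tag{8}$$

*The Ahlfors distortion theorem* ([1], [11, Chapter IV, §4]), written in polar coordinates. Let $\Omega=\{re^{i\varphi}:r>0,\ |\varphi|<\Theta(r)\}$, where $\Theta$ is continuous with values in $(0,\pi/2)$. Let $\Phi$ map $\Omega$ conformally onto $\Pi$ and fix the boundary points $0$ and $\infty$. If $z',z\in\Omega$ and

$$\Lambda=\int_{|z'|}^{|z|}\frac{\pi\,dr}{2r\Theta(r)}>2\pi,\qquad\text{then}\qquad \ln\frac{|\Phi(z)|}{|\Phi(z')|}\ge\Lambda-4\pi. \tag{9}$$

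The upper bounds rest on four lemmas about the matrix

$$T=(I+Q)(I-Q)^{-1}$$

and the convex domain

$$\Omega=\{s+iv:\ s>0,\ |v|<h(s)\},\qquad h(s)=\min\{4\tau s,\ \tau s+3\sqrt{\tau s}\}.$$

For a nonzero $x$ in the complexification of $\mathcal V$, write

$$x_0=x,\quad x_t=(I-H_t)x_{t-1},\quad y=x_0-x_p,\quad E=\|x_0\|^2-\|x_p\|^2,\quad D=\sum_{t=1}^p\|x_t-x_{t-1}\|^2.$$

Since $\|H_tu\|^2\le\omega\langle H_tu,u\rangle$, we have $\|x_{t-1}\|^2-\|x_t\|^2\ge(2/\omega-1)\|x_t-x_{t-1}\|^2$. Summation gives

$$D\le\kappa E. \tag{10}$$

If $E=0$, then $A_tx=0$ for every $t$, which is impossible. Hence $E>0$ and $\|Q\|<1$. As $p\tan(\pi/p)\le3\sqrt3<6$, we also have

$$\|y\|^2\le pD\le6\tau E. \tag{11}$$

**Lemma 5.** *Every $z\in W(T)$ belongs to $\Omega$ and satisfies $|\operatorname{Im}z|\le3\tau\operatorname{Re}z$.*

**Proof.** For a closed polygon $u_0,\dots,u_N=u_0$ of complex vectors, the quantity $\operatorname{Im}\sum_{t=1}^N\langle u_{t-1},u_t\rangle$ is invariant under translations. It obeys the discrete isoperimetric inequality (compare [15])

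$$\Big|\operatorname{Im}\sum_{t=1}^N\langle u_{t-1},u_t\rangle\Big|\le\frac12\cot\frac\pi N\,\sum_{t=1}^N\|u_t-u_{t-1}\|^2. \tag{12}$$

Indeed, the finite Fourier transform reduces (12) to $|\sin(2\pi j/N)|\le2\cot(\pi/N)\sin^2(\pi j/N)$.

We have $Ty=x_0+x_p$, and so

$$\langle Ty,y\rangle=E+2ia,\qquad a=\operatorname{Im}\langle x_p,x_0\rangle .$$

Each $\langle x_{t-1},x_t\rangle$ is real, because $H_t$ is symmetric. Translate the closed polygon $x_0,\dots,x_p,x_0$ by putting $u_t=x_t-(x_0+x_p)/2$. Then $u_0=y/2=-u_p$, and therefore

$$a=\operatorname{Im}\sum_{t=1}^p\langle u_{t-1},u_t\rangle .$$

Setting $u_{p+t}=-u_t$ produces a closed polygon with $2p$ sides. From (12) and (10),

$$2|a|\le D\cot\frac{\pi}{2p}\le3D\cot\frac\pi p\le3\tau E. \tag{13}$$

For a second estimate, write $u_t=v_t+(\frac12-\frac tp)y$. Then $v_0=v_p=0$. The increments of the $v_t$ are those of the $x_t$ with their mean removed, so $\sum_t\|v_t-v_{t-1}\|^2\le D$. Expanding,

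$$a=\operatorname{Im}\sum_{t=1}^p\langle v_{t-1},v_t\rangle-2\operatorname{Im}\langle \tilde v,y\rangle,\qquad 
\tilde v=\frac1p\sum_{t=1}^{p-1}v_t=\sum_{t=1}^p\frac{p+1-2t}{2p}(v_t-v_{t-1}).$$

The squares of the last coefficients sum to $(p^2-1)/(12p)$. Hence $\|\tilde v\|^2\le pD/12\le\tau E/2$, by (11). Applying (12) with $N=p$ gives

$$2|a|\le\tau E+\sqrt{8\tau E}\,\|y\|. \tag{14}$$

Every unit vector occurs as $y$, so (13) and (14) prove the lemma. ∎

**Lemma 6.** *We have*

$$\frac1{1-\rho_S}\le3(1+\tau^2)(1+\|T\|)\qquad\text{and}\qquad 1-\rho(Q)\le12\sin\theta. \tag{15}$$

**Proof.** By Lemma 5, $P=(T+T^*)/2$ is positive definite and $T=P^{1/2}(I+iX)P^{1/2}$, where $X$ is Hermitian and $\|X\|\le3\tau$. Since $\|P^{1/2}y\|^2=E$, it follows that $\|Ty\|^2\le(1+9\tau^2)\|T\|E$. From $2x=Ty+y$ and (11),

$$4\|x\|^2=\|Ty\|^2+2E+\|y\|^2\le\big((1+9\tau^2)\|T\|+2+6\tau\big)E.$$

Choosing $x$ with $\|Qx\|=\|Q\|\|x\|$ yields the first inequality.

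Next, (11) and $E\le\|Ty\|\|y\|$ give $\|y\|\le6\tau\|Ty\|$. Thus

$$4\|x\|^2\ge\Big(1+\frac1{36\tau^2}\Big)\|y\|^2\ge\frac{\|y\|^2}{36\sin^2\theta}.$$

This shows that $1-\rho(Q)\le\|I-Q\|\le12\sin\theta$. ∎

**Lemma 7.** *Let $C_0=e^{25}$ and $R\ge1/\sin\theta$. There is a conformal map $\Phi$ of $\Omega$ onto $\Pi$, extending to a homeomorphism of the closures, such that*

$$|\Phi(z)|\le1\ \text{ if }|z|\le R,\qquad |\Phi(z)|\ge\Big(\frac{|z|}{C_0R}\Big)^{1/\alpha}\ \text{ if }|z|\ge C_0R. \tag{16}$$

**Proof.** The boundary of $\Omega$ is a Jordan curve on the Riemann sphere, so a Riemann map extends homeomorphically to it. Choose one that fixes $0$ and $\infty$, and scale it so that the supremum of $|\Phi(z)|$ over $|z|\le R$ is $1$.

Since $h$ is increasing, $\Omega$ has the form required in (9), with $\tan\Theta(r)=h(s)/s$ at $s=r\cos\Theta(r)$. From $\tau<\tan\Theta\le4\tau$ we get $\cos\Theta\ge\frac14\cos\theta$, and so $\tau s\ge\frac14r\sin\theta$. The concavity of $\arctan$ on the positive axis and the inequality $\tau/(1+\tau^2)\le\theta$ now give

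$$\Theta(r)-\theta\le\frac{\tan\Theta(r)-\tau}{1+\tau^2}\le\frac{3\tau}{(1+\tau^2)\sqrt{\tau s}}\le\frac{6\theta}{\sqrt{r\sin\theta}}\le6\theta\sqrt{R/r}.$$

Consequently $\theta/\Theta(r)\ge1-6\sqrt{R/r}$. For $|z'|\le R$ and $|z|\ge C_0R$, the integral in (9) satisfies

$$\Lambda\ge\frac1\alpha\int_R^{|z|}\Big(1-6\sqrt{R/r}\Big)\frac{dr}r\ge\frac1\alpha\Big(\ln\frac{|z|}R-12\Big)>2\pi .$$

As $4\pi<13/\alpha$, (9) gives $\ln|\Phi(z)/\Phi(z')|\ge\alpha^{-1}(\ln(|z|/R)-25)$. Letting $|\Phi(z')|$ approach its supremum completes the proof. ∎

**Lemma 8.**

*(a) Every method satisfies $\|T\|\le Cn^\alpha/(1-\rho(Q))$.*

*(b) If $\|Q^k\|\le e^{-L}$ and $2\le L\le k$, then $\|T\|\le C\,(k/L)\min\{n,L\}^\alpha$.*

**Proof.** We begin with an estimate common to both parts. Take $R$ and $\Phi$ as in Lemma 7. Suppose that $\nu\ge2$ and that $\Psi$ is analytic in $\Pi$, with

$$|\Psi|\le1,\qquad |1-\Psi(w)|\le\frac{\nu}{|w|}\ \text{ for }|w|\ge\nu,\qquad \|\Psi(\Phi(T))\|\le\frac12. \tag{17}$$

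We claim that then

$$\|T\|\le10\,C_0R\nu^\alpha. \tag{18}$$

Consider $f(z)=z(1-\Psi(\Phi(z)))$ on $\Omega$. If $|z|\le C_0R\nu^\alpha$, then $|f(z)|\le2C_0R\nu^\alpha$. Otherwise (16) gives $|\Phi(z)|\ge\nu$, and

$$|f(z)|\le|z|\frac{\nu}{|\Phi(z)|}\le|z|\Big(\frac\nu{|\Phi(z)|}\Big)^\alpha\le C_0R\nu^\alpha.$$

By Lemma 5 and (8), $\|f(T)\|\le5C_0R\nu^\alpha$. The identity $T=f(T)+T\Psi(\Phi(T))$ now proves (18).

(a) Take $R=12/(1-\rho(Q))$, which is at least $1/\sin\theta$ by (15). The eigenvalues $z_j$ of $T$, counted with multiplicity, number at most $n$. They lie in $\Omega$ and have modulus at most $2/(1-\rho(Q))$. Hence $w_j=\Phi(z_j)$ has modulus at most $1$. Let

$$\Psi(w)=\prod_j\frac{w-w_j}{w+\overline{w_j}}.$$

Each factor has modulus at most $1$ in $\Pi$, and differs from $1$ by at most $4/|w|$ when $|w|\ge2$. The Cayley–Hamilton theorem gives $\Psi(\Phi(T))=0$. So (17) holds with $\nu=4n$, and (18) gives (a).

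(b) We have $\rho(Q)\le e^{-L/k}\le1-L/(2k)$. The bound $\|T\|\le C(k/L)n^\alpha$ therefore follows from (a).

For the other bound take $R=24k/L$, so that $R\ge12/(1-\rho(Q))\ge1/\sin\theta$. Define $F$ on the closure of $\Pi$ by

$$F(\Phi(z))=\Big(\frac{z-1}{z+1}\Big)^k.$$

Then $|F|\le1$ and $F(\Phi(T))=Q^k$. If $|\Phi(z)|>1$, then $|z|>R$, and hence

$$-\ln|F(w)|\le k\ln\frac{R+1}{R-1}\le\frac{2k}{R-1}\le\frac L{10}\qquad\text{for }|w|>1. \tag{19}$$

Consider the boundary function that equals $-\ln|F(iv)|$ for $|v|>1$ and $0$ for $|v|\le1$. Let $g$ be a zero-free analytic function in $\Pi$ for which $\ln|g|$ is the Poisson integral of this function. Then $1\le|g|\le e^{L/10}$.

Put $\Psi=Fg$. This function is bounded, and its boundary modulus is at most $1$ except possibly at $\pm i$ and $\infty$. Thus $|\Psi|\le1$, by the extended maximum principle. Moreover, (8) gives

$$\|\Psi(\Phi(T))\|\le\|Q^k\|\,\|g(\Phi(T))\|\le(1+\sqrt2)e^{-9L/10}<\tfrac12 .$$

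It remains to check the middle condition of (17). On $\Pi\cap\{|w|>1\}$, the function $-\ln|\Psi|$ is harmonic and, by (19), takes values in $[0,L/10]$. It tends to $0$ at the points $iv$ with $|v|>1$. Odd reflection extends it to a harmonic function on $|w|>1$ of modulus at most $L/10$. The singularity at $\infty$ is removable, and the value there is $0$.

The extended function is therefore the real part of a function $\psi$ that is analytic on $\{|w|>1\}\cup\{\infty\}$ and has $\psi(\infty)=0$. After multiplying $g$ by a constant of modulus one, we have $\Psi=e^{-\psi}$ on $\Pi\cap\{|w|>1\}$. Since $\operatorname{Re}\psi\ge0$ there, the Borel–Carathéodory inequality in the variable $1/w$ gives

$$|1-\Psi(w)|\le|\psi(w)|\le\frac{L/5}{|w|-1}\le\frac L{|w|}\qquad (w\in\Pi,\ |w|\ge2).$$

So (17) holds with $\nu=L$, and (18) gives $\|T\|\le C(k/L)L^\alpha$. ∎

**Proof (Theorems 1–3, first assertions).** The left inequalities in (5) and (6) follow from $\rho(Q)\le\|Q\|$ and $\|Q^{2k}\|\le\|Q\|^{2k}$, as in [9]. The right inequality in (5) follows from (15), Lemma 8(a) and $1-\rho_U\le2(1-\rho(Q))$.

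For (6), apply Lemma 8(b) with $k=2N_U$ and with $L'=\min\{L,k\}$ in place of $L$. Together with (15), this gives

$$N_S\le1+\frac L{1-\rho_S}\le C(1+\tau^2)\frac{Lk}{L'}\min\{n,L'\}^\alpha .$$

Since $Lk/L'=\max\{k,L\}$, (6) follows.

If $Q^k=0$, apply Lemma 8(b) with $L=k$. By (15), $1/(1-\rho_S)\le C(1+\tau^2)k^\alpha$. For $\omega=1$ we have $1+\tau^2=1/\sin^2(\pi/p)\le p^2$, which gives the first assertion of Theorem 3. ∎

## 3. The construction of extremal systems

Call a real square matrix $B$ *sectorial* if $\operatorname{Re}\langle Bx,x\rangle>0$ and $|\operatorname{Im}\langle Bx,x\rangle|\le\tau\operatorname{Re}\langle Bx,x\rangle$ for all complex $x\ne0$. Let $\sigma(B)$ be the least eigenvalue of $(B+B^T)/2$, and let $\mu(B)$ be the least real part of an eigenvalue of $B$. For sectorial $B$ we have $\mu(B)\ge\sigma(B)>0$.

The first of the following two lemmas turns any sectorial matrix into a family of methods. The second supplies a sectorial matrix for which $\sigma$ is much smaller than $\mu$. We write $\zeta=e^{2\pi i/p}$.

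**Lemma 9.** *Let $B$ be a sectorial $\ell\times\ell$ matrix and let $n\ge3\ell$. There are methods with $n$ unknowns, depending on $\varepsilon>0$, in which each $H_t$ is $\omega$ times an orthogonal projection and such that, as $\varepsilon\to0$,*

$$1-\rho(Q)=\mu(B)\varepsilon^2+o(\varepsilon^2),\qquad 1-\|Q\|\le\sigma(B)\varepsilon^2+o(\varepsilon^2). \tag{20}$$

*Moreover, $\|Q^k\|\to\|e^{-sB}\|$ whenever $\varepsilon\to0$ and $k\varepsilon^2\to s>0$.*

**Proof.** Let $B_+$ and $B_-$ be the symmetric and skew-symmetric parts of $B$. By sectoriality, the Hermitian matrix $B_+-iB_-/\tau$ is positive semidefinite. Choose a complex $\ell\times\ell$ matrix $Z$ with

$$\frac{2p\sin^2(\pi/p)}{\kappa}\,Z^*Z=B_+-\frac i\tau B_- .$$

For a complex $\ell\times\ell$ matrix $X$, let $[X]$ be the real $(n-\ell)\times\ell$ matrix obtained by stacking its entrywise real part, its entrywise imaginary part and $n-3\ell$ zero rows. Then $[X]^T[X']$ is the entrywise real part of $X^*X'$. Define

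$$Y_t=[(\zeta^t-1)Z],\qquad \Delta_t=Y_t-Y_{t-1},\qquad G_t=Y_{t-1}+\Delta_t/\omega .$$

Note that $Y_0=Y_p=0$. Since $\sum_t\Delta_t=0$, the sum $\sum_tG_t^T\Delta_t$ is the entrywise real part of

$$p\Big(\zeta-1+\frac{|\zeta-1|^2}\omega\Big)Z^*Z=\frac{2p\sin^2(\pi/p)}\kappa(1+i\tau)Z^*Z=(1+i\tau)\Big(B_+-\frac i\tau B_-\Big).$$

Thus

$$\sum_{t=1}^pG_t^T\Delta_t=B. \tag{21}$$

Now take

$$A_t=\begin{pmatrix}-\varepsilon G_t& I_{n-\ell}\end{pmatrix},\qquad M_t=(A_tA_t^T)^{-1}=I+O(\varepsilon^2),\qquad\lambda_t=\omega .$$

By induction on $t$, the product $(I-H_t)\cdots(I-H_1)$ maps $(x,0)\in\mathbb R^\ell\times\mathbb R^{n-\ell}$ to

$$\Big(x-\varepsilon^2\sum_{j\le t}G_j^T\Delta_jx+O(\varepsilon^4),\ \ \varepsilon Y_tx+O(\varepsilon^3)\Big).$$

Indeed, $A_t$ applied to the preceding vector equals $-\varepsilon\Delta_tx/\omega+O(\varepsilon^3)$, so step $t$ adds $A_t^T(\varepsilon\Delta_tx+O(\varepsilon^3))$. By (21), the full product on $\mathbb R^n$ is

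$$\begin{pmatrix}Q_{11}&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix}=\begin{pmatrix}I-\varepsilon^2B+O(\varepsilon^4)&O(\varepsilon)\\O(\varepsilon^3)&(1-\omega)^pI+O(\varepsilon)\end{pmatrix}. \tag{22}$$

Because $|1-\omega|<1$, the spectrum splits into a cluster near $1$ and a cluster near $(1-\omega)^p$. The corresponding invariant subspaces converge to the two coordinate subspaces. The first is the graph of a matrix $X\to0$ that satisfies $Q_{21}+Q_{22}X=X(Q_{11}+Q_{12}X)$, and this equation forces $X=O(\varepsilon^3)$. A similarity that tends to the identity therefore transforms (22) into

$$\big(I-\varepsilon^2B+O(\varepsilon^4)\big)\oplus\big((1-\omega)^pI+o(1)\big).$$

For small $\varepsilon$ this matrix has spectral radius less than $1$. Hence $A$ has full column rank, and (22) is $Q$ itself. The block diagonal form gives the assertions about $\rho(Q)$ and $\|Q^k\|$. Finally, if $x$ is a unit eigenvector of $B_+$ for $\sigma(B)$, then

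$$\|Q\|\ge\langle Q_{11}x,x\rangle=1-\sigma(B)\varepsilon^2+O(\varepsilon^4).\qquad∎$$

Let $J$ be the $d\times d$ lower shift matrix. For a continuous function $f$ on the unit circle, the Toeplitz matrix $\mathcal T(f)$ is defined by

$$\langle\mathcal T(f)x,x\rangle=\frac1{2\pi}\int_0^{2\pi}f(e^{i\xi})\,|\hat x(e^{i\xi})|^2d\xi,\qquad \hat x(z)=\sum_{j=0}^{d-1}x_jz^j.$$

If $f$ is continuous on the closed unit disk and analytic inside it, then $\mathcal T(f)=f(J)$.

**Lemma 10.** *For every integer $d\ge1$ and every $L\ge d$, there is a sectorial matrix $B$ of order $d+1$ with*

$$\mu(B)\ge\frac12,\qquad\sigma(B)\le\frac{16\pi}{(1+\tau^2)d^\alpha},\qquad\|e^{-4LB}\|<e^{-L}. \tag{23}$$

**Proof.** We construct the inverse of $B$. A Toeplitz matrix produces the factor $d^\alpha$, and one additional coordinate produces the factor $1+\tau^2$.

The function

$$\chi(z)=\sin\theta\operatorname{Re}z-\cos\theta\,|\operatorname{Im}z|=|z|\sin(\theta-|\arg z|)$$

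is concave and positively homogeneous. It is nonnegative exactly when $|\operatorname{Im}z|\le\tau\operatorname{Re}z$.

Put $r=1-1/(2d)$ and $K_0=(I-rJ)^{-\alpha}$. For $|z|=1$, let $\varphi=|\arg(1-rz)|$, so that $\cos\varphi\ge(1-r)/|1-rz|$. By the concavity of the sine,

$$\sin(\theta-\alpha\varphi)=\sin\big(\alpha(\tfrac\pi2-\varphi)\big)\ge\alpha\cos\varphi .$$

Using also $|1-rz|\ge1-r$, we obtain

$$\chi\big((1-rz)^{-\alpha}\big)\ge\frac{\alpha(1-r)}{|1-rz|^{1+\alpha}}\ge\frac\alpha2(1-r)^{1-\alpha}\,\frac{1-r^2}{|1-rz|^2}.$$

The last factor is the Poisson kernel. Since $|\hat x|^2$ is subharmonic, integration gives

$$\chi(\langle K_0x,x\rangle)\ge\frac\alpha2(2d)^{\alpha-1}|\hat x(r)|^2 .$$

The vector $(1,r,\dots,r^{d-1})$ has squared norm at least $d/4$. Let $u$ be its normalization. As $\alpha\ge\frac2\pi\sin\theta$, we conclude that

$$\chi(\langle K_0x,x\rangle)\ge\gamma\sin\theta\,|\langle x,u\rangle|^2,\qquad\gamma=\frac{d^\alpha}{8\pi}. \tag{24}$$

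For $\delta>0$, define

$$K=\begin{pmatrix}\delta^2&-\delta\tau\sqrt\gamma\,u^T\\ \delta\tau\sqrt\gamma\,u&K_0\end{pmatrix}.$$

Its symmetric part is positive definite, because $\operatorname{Re}(1-rz)^{-\alpha}>0$ on the circle. For $y=(y_0,x)$, the off-diagonal blocks contribute a purely imaginary number to $\langle Ky,y\rangle$. So (24) and $\tau\cos\theta=\sin\theta$ give

$$\chi(\langle Ky,y\rangle)\ge\sin\theta\,\big(\delta|y_0|-\sqrt\gamma\,|\langle x,u\rangle|\big)^2\ge0 .$$

Thus $K$ is sectorial, and so is $B=K^{-1}$.

For real $y\neq0$ we have $\sigma(B)\le\langle Ky,y\rangle/\|Ky\|^2$. The choice $y=(1,0)$ gives $\sigma(B)\le1/(\tau^2\gamma)$. For $y=(0,u)$ we have $\|Ky\|\ge\langle Ky,y\rangle\ge\gamma$, by (24), so that $\sigma(B)\le1/\gamma$. Together these give the second inequality of (23), for every $\delta$.

Now let $\delta\to0$, so that $K\to0\oplus K_0$. One simple eigenvalue of $K$ tends to $0$. It is real because $K$ is real, and positive because $K$ is sectorial. The other eigenvalues tend to $1$. Hence $\mu(B)\to1$. The spectral projections of the two clusters converge, so $e^{-sB}\to0\oplus e^{-sK_0^{-1}}$ for each $s>0$.

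The Taylor coefficients of $1-(1-z)^\alpha$ are nonnegative and sum to $1$. Therefore $I-K_0^{-1}$ is strictly lower triangular and has norm at most $1$, which gives

$$\|e^{-sK_0^{-1}}\|\le e^{-s}\sum_{j<d}\frac{s^j}{j!}\le2^{d-1}e^{-s/2}.$$

For $s=4L$ this is less than $e^{-L}$, as $d\le L$. Every sufficiently small $\delta$ therefore yields (23). ∎

**Proof (Theorem 1, second assertion).** Let $d=\lfloor n/3\rfloor-1$, which is at least $n/8$ for $n\ge6$. Take $B$ from Lemma 10 with $L=d$, and apply Lemma 9. By (20) and (23),

$$\liminf_{\varepsilon\to0}\frac{1-\rho_U}{1-\rho_S}\ge\frac{\mu(B)}{\sigma(B)}\ge\frac{(1+\tau^2)n^\alpha}{256\pi}.$$

Also $\rho_U\to1$, so every sufficiently small $\varepsilon$ gives a method as required. ∎

**Proof (Theorem 2, second assertion).** Let $d=\min\{\lfloor n/3\rfloor-1,\lfloor L\rfloor\}$, which is at least $\min\{n,L\}/8$. Apply Lemmas 10 and 9. For $k=\lceil2L/\varepsilon^2\rceil$ we have $\|Q^{2k}\|\to\|e^{-4LB}\|<e^{-L}$. Hence $N_U\le2L/\varepsilon^2+1$ for small $\varepsilon$. On the other hand, (20) gives

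$$N_S\ge\frac{L}{2\ln(1/\|Q\|)}\ge\frac{(1-o(1))L}{2\sigma(B)\varepsilon^2}.$$

It follows that

$$\liminf_{\varepsilon\to0}\frac{N_S}{N_U}\ge\frac1{4\sigma(B)}\ge\frac{(1+\tau^2)\min\{n,L\}^\alpha}{512\pi}.$$

This proves (7), since $512\pi<2000$. Finally, $N_U\to\infty$ because $\rho(Q)\to1$. ∎

**Proof (Theorem 3, second assertion).** Let $d=pk-1$. The Schwarz–Christoffel function

$$f(z)=c\int_0^z(1-w^p)^{-2/p}\,dw,$$

normalized by $f(1)=1$, maps the closed unit disk homeomorphically onto the regular polygon with vertices $\zeta^j$. Its Taylor coefficients are nonnegative, and $0<c\le1$. Since $\alpha=1-2/p\ge1/3$,

$$1-f(r)\le\int_r^1(1-w)^{-2/p}dw\le3(1-r)^\alpha\qquad(0\le r\le1). \tag{25}$$

For $|z|=1$, write $f(z)$ as a convex combination of the endpoints of an edge that contains it. This defines continuous functions $w_j\ge0$, indexed modulo $p$, with

$$\sum_jw_j=1,\qquad\sum_j\zeta^jw_j=f,\qquad w_{-j}(z)=w_j(\bar z).$$

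The matrices $W_j=\mathcal T(w_j)$ are positive semidefinite, and $W_{-j}=\overline{W_j}$.

We use a real form of the Naimark dilation. Let $V_t$ be the $pd\times d$ matrix with blocks

$$p^{-1/2}\sum_j\zeta^{j(s-t)}W_j^{1/2},\qquad s=1,\dots,p.$$

It is real, it is $p$-periodic in $t$, and $V_t^TV_{t'}=\sum_j\zeta^{j(t-t')}W_j$. In particular, $V_t^TV_t=I$ and $V_t^TV_{t-1}=f(J)$.

Let the rows of $A_t$ be an orthonormal basis of the orthogonal complement of the range of $V_t$. Put $M_t=I$ and $\lambda_t=1$. Then $I-H_t=V_tV_t^T$, and

$$\big((I-H_p)\cdots(I-H_1)\big)^j=V_p\,f(J)^{pj-1}V_1^T\qquad(j\ge1).$$

Since $f(0)=0$, we have $f(J)^d=0$. Therefore $A$ has full column rank, $Q^k=0$ and $\|Q\|=\|f(J)^{p-1}\|$.

Write $f^{p-1}=\sum_ja_jz^j$, where $a_j\ge0$ and $\sum_ja_j=1$. For $u=d^{-1/2}(1,\dots,1)$ we have $\langle J^ju,u\rangle=1-\min\{1,j/d\}$. Using $\min\{1,s\}\le2(1-e^{-s})$ for $s\ge0$, and then (25), we obtain

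$$1-\|Q\|\le\sum_ja_j\min\{1,j/d\}\le2\big(1-f(e^{-1/d})^{p-1}\big)\le6p\,d^{-\alpha}.$$

As $d\ge2pk/3$ and $p^{2/p}<2.1$, it follows that $1-\rho_S\le12p\,d^{-\alpha}\le40k^{-\alpha}$. ∎

**Proof (Corollary 4).** Let $X$ be $Q^2$ for $\mathbf O=\mathbf U^2$ and $Q^TQ$ for $\mathbf O=\mathbf S$. The set $\operatorname{Fix}(\mathbf O)$ is a translate of $\mathcal V^\perp$. The displacement $z^k\in\mathcal V$ of $x^k$ from this set satisfies $z^{k+1}=X(z^k+g^k)$, where $g^k$ is the component of $\beta_kv^k$ in $\mathcal V$. Constant perturbations give a lower bound for the corresponding $\Gamma$, and the triangle inequality gives an upper bound:

$$\|X(I-X)^{-1}\|\le\Gamma\le\sum_{j\ge1}\|X^j\|.$$

For $\mathbf S$ the two bounds coincide. Thus $1+\Gamma_S=1/(1-\rho_S)$ and $\Gamma_U\le\Gamma_S$. From $T=(I+Q)^2(I-Q^2)^{-1}$ we get $\|T\|\le4(1+\Gamma_U)$, and (15) proves the first assertion.

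For the second, take a method that satisfies (7) with $L=2$. Submultiplicativity gives $1+\Gamma_U\le N_U/(1-e^{-2})\le2N_U$. Also $N_S\le1+2/(1-\rho_S)\le3(1+\Gamma_S)$. Hence the ratio in the corollary is at least $N_S/(6N_U)\ge(1+\tau^2)/12000$. ∎

## 4. Results for particular relaxation parameters

Table 1 lists the two quantities that govern the loss. Its last three rows use the numbers of blocks and the relaxation parameters from the experiments of [12]. There we identify $\omega$ with the relaxation parameter, which is exact for the weights $M_t=\operatorname{diag}(1/\|a^i\|^2)$ of [12] when the rows $a^i$ within each block are orthogonal.

**Table 1.** The factor $1+\tau^2$ and the exponent $\alpha$ of (4).

| $p$ | $\omega$ | $1+\tau^2$ | $\alpha$ |
|---|---|---|---|
| 3 | 1 | 4/3 | 1/3 |
| 3 | 1.5 | 4 | 2/3 |
| 4 | 1 | 2 | 1/2 |
| 82 | 1/517 | 1.001 | 0.016 |
| 82 | 1.5 | $6.1\times10^3$ | 0.992 |
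| 360 | 0.01 | 1.33 | 0.333 |

The two rows with $p=82$ correspond to the unaccelerated and accelerated parameter choices in [12]. Acceleration moves the exponent from nearly $0$ to nearly $1$. The last row corresponds to the experiment in which $\mathbf S$ and $\mathbf U^2$ were compared. Its values are almost those of three unrelaxed projections. These are worst-case quantities, and we do not claim that tomographic matrices attain them.

The examples of Section 3 do not depend on unusual weights. Replacing $A_t$ by $(A_tA_t^T)^{-1/2}A_t$ and $M_t$ by $I$ leaves $H_t$ unchanged and makes the rows of each block orthonormal. The weights are then those of [12], and a block step equals consecutive relaxed Kaczmarz steps on the rows of that block. The lower bounds therefore also separate the ordinary and symmetric Kaczmarz methods.

The upper bounds use only that the $H_t$ are self-adjoint with spectra in $[0,\omega]$. They therefore apply, in the energy norm, to multiplicative Schwarz methods with $p$ subspace corrections of this kind.

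## 5. Conclusions

For three or more blocks, we have determined up to absolute constants how much can be lost by replacing two forward cycles with a symmetric one. The worst loss has order $1+\tau^2$ for sensitivity to bounded perturbations and $(1+\tau^2)n^\alpha$ for the spectral gap. For iteration counts with $N_U\ge L$ it has order $(1+\tau^2)\min\{n,L\}^\alpha$. All three depend on the number of blocks and on the relaxation only through $\tau$.

The constant $C$ produced by our proofs is large, so (5) and (6) identify orders of growth and are not numerical guarantees. The results concern the stationary iterations. They do not compare the quality of the two limits for inconsistent data, and they do not cover the conjugate gradient acceleration that symmetry permits [3].
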